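# Exact Individual Fairness in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When individuals change their features to be accepted by a classifier, the cost of doing so falls on those near the decision boundary. Randomized thresholds can make this cost vary slowly between individuals, provided that it is a known function of a single score. We prove that the disparity can be removed entirely, without a score and without knowing the cost function. Any classifier on $\mathbb R^d$ can be converted into a randomized classifier under which the cost paid has exactly the same distribution at every feature vector. One conversion works for all norm costs of reach at most $r$ at once, and it is also individually fair in outcome. It adds error $O(\sqrt{dr\Gamma})$, where $\Gamma$ is the noise sensitivity of the original classifier. This rate is optimal in all three parameters. For Euclidean costs, every Lipschitz decision rule can be implemented with exactly equal costs up to a dimension-free error, and the optimal rate becomes $\Theta(\sqrt{r\Gamma})$. Finally, a group-blind classifier can exactly equalize expected costs even when every individual has a different, private norm cost.

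## 1 Introduction

People who are evaluated by machine learning models, in lending, hiring or admissions, often adapt to them. Strategic classification [1] models this as a game in which an institution announces a classifier and each individual may pay to change their features. A classifier therefore determines both who is accepted and who must pay for acceptance.

These payments can be very unequal. Milli et al. [2] and Hu et al. [3] show that strategic classification harms groups with worse features or higher costs. Keswani and Celis [4] reduce the gap between group averages through group-specific thresholds and constrained linear models. Braverman and Garg [5] eliminate manipulation under subadditive costs by drawing the decision at random after individuals have moved. That option is unavailable when the realized classifier must be announced first, as in the transparent model of Diana et al. [6]. Further difficulties arise when costs are unknown [7] or classifiers are nonlinear [8].

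Individual fairness [9] asks for a guarantee for every pair of people. Zuo and Khalili [10] apply it to the best response cost (BRC), requiring the expected BRC to be $M_c$-Lipschitz in the features. They achieve this with a random threshold whose density is at most a multiple of $M_c$. Their method needs a known cost that depends only on a scalar score, an assumption they list among its limitations. It also becomes infeasible as $M_c\to0$, since the threshold must be spread over an ever longer interval. Lv et al. [11] study individual fairness of outcomes when agents imitate their peers. These works leave open whether cost fairness is attainable for general rules and costs, and whether an informative classifier can reach $M_c=0$.

In this work, we answer both questions positively and determine the price in accuracy. Theorem 3.1 converts an arbitrary classifier into one under which the whole distribution of the BRC is independent of the features, simultaneously for a large class of costs. Theorem 3.2 shows that its error is optimal up to an absolute constant. For Euclidean costs, Theorems 4.1 and 4.2 identify the rules that can be implemented with a small equal cost: up to a comparably small error, they are the Lipschitz rules of [9]. Theorem 5.1 equalizes expected costs across people with different cost functions.

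Several tools come from elsewhere. Random grids appear in kernel approximation [12] and certified robustness [13], and smoothing by noise is a known route to fair outcomes [14]. Simulating a signed measure by random signs is familiar from quasi-probability sampling [15]. We also use Lasry–Lions regularization [16] and Williamson's representation of multiply monotone functions [17]. Our problem is one of realizing a random set with prescribed hitting probabilities, a type of question studied in [18]. To our knowledge, the exact identities (3) and (4) below are new.

## 2 Notations and Preliminaries

### 2.1 Strategic Classification

An individual has features $x\in\mathbb R^d$ and a label in $\{0,1\}$. We identify a deterministic classifier with the closed set $S$ of features that it accepts. Moving from $x$ to $x'$ costs $\phi(x'-x)\in[0,\infty]$, where $\phi(0)=0$, and acceptance is worth $1$. Let
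$$K_s=\{v:\phi(v)\le s\}.$$
If $S$ meets $x+K_1$, the individual moves to a cheapest point of $S$ and is accepted. Otherwise they stay, pay nothing and are rejected.

Fix a *reach* $r>0$ and a *skew* $\alpha\in[0,1]^d$, and write $\bar\alpha_i=1-\alpha_i$.

**Definition 2.1 (Admissible cost).** A compact connected set $K\ni0$ is *admissible* if its projection on each axis $i$ is $[-\alpha_iw_i,\bar\alpha_iw_i]$ for some $w_i\in[0,r]$. Its total width is $w(K)=\sum_iw_i$. A cost $\phi$ is admissible if $K_s$ is admissible for every $s\in[0,1]$.

With all $\alpha_i=\frac12$, this includes $g(\|v\|)$ for every norm and every continuous increasing $g$ with $g(0)=0$, as long as no affordable move changes a feature by more than $r/2$. Convexity is not needed. The value $\alpha_i=0$ describes a feature that can only be raised. The cost in [10], viewed as a function of the score, is the case $d=1$, $\alpha=0$.

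### 2.2 Randomized Classifier

A randomized classifier $\mathscr F$ is a random closed set $S$. As in [10], individuals see the realized $S$ before they respond. For compact $K$, let
$$T(K)=\Pr\{S\cap K\ne\emptyset\}.$$
We call $1-T(K)$ the *miss probability*. The expected outcome is $\hat Y_{\mathscr F}(x;\phi)=T(x+K_1)$. The error on a population $(X,Y)$ is $\mathbb E|\hat Y_{\mathscr F}(X;\phi)-Y|$.

### 2.3 Best Response Cost

Let $c_S(x;\phi)$ be the amount paid, and let $c_{\mathscr F}(x;\phi)$ be its expectation. For $s\in[0,1]$, an individual is accepted at cost at most $s$ exactly when $S$ meets $x+K_s$. Hence
$$\Pr\{c_S(x;\phi)>s\}=T(x+K_1)-T(x+K_s),\tag{1}$$
$$c_{\mathscr F}(x;\phi)=T(x+K_1)-\int_0^1T(x+K_s)\,ds.\tag{2}$$

### 2.4 Individual Fairness

Following [10], $\mathscr F$ is individually fair with respect to outcome if $\hat Y_{\mathscr F}(\cdot\,;\phi)$ is $M_p$-Lipschitz in the Euclidean norm. It is individually fair with respect to BRC if $c_{\mathscr F}(\cdot\,;\phi)$ is $M_c$-Lipschitz. We study a requirement stronger than $M_c=0$.

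**Definition 2.2 (Exact fairness).** $\mathscr F$ is *exactly fair* for $\phi$ if the distribution of $c_S(x;\phi)$ is the same for all $x\in\mathbb R^d$.

Let $Z$ have independent standard logistic coordinates. For measurable $h:\mathbb R^d\to[0,1]$ and $L>0$, put $h_L(x)=\mathbb E\,h(x+LZ)$.

**Definition 2.3 (Sensitivity).** A rule $h:\mathbb R^d\to\{0,1\}$ has *sensitivity* $\Gamma>0$ if $\Pr\{h(X+LZ)\ne h(X)\}\le\Gamma L$ for all $L>0$.

For example, a halfspace with unit normal $v$ has sensitivity $2\rho$ in every dimension if $v\cdot X$ has density at most $\rho$.

## 3 Exact Individual Fairness with Respect to BRC

Random thresholds on $\mathbb R$ cannot reach $M_c=0$ for the costs in [10]. The BRC of every threshold has the same finite positive integral over $x$. Every mixture has this integral too, so its BRC is not constant. The following theorem shows that other classifiers do reach $M_c=0$.

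**Theorem 3.1.** Let $h:\mathbb R^d\to[0,1]$ be measurable, let $L>0$, and put $\eta=2dr/L$. There is a randomized classifier $\mathscr F$, depending only on $h,L,r,\alpha$, such that for every $x$ and every admissible $K$,
$$T(x+K)=\frac12+e^{-\eta}\Big(h_L(x)-\frac12\Big)+\frac12\Big(1-e^{-2w(K)/L}\Big).\tag{3}$$
Consequently, for every admissible cost $\phi$:

1. $\mathscr F$ is exactly fair, and the probability of paying anything is at most $dr/L$.
2. $\mathscr F$ is individually fair with respect to outcome, with $M_p=1/(2\sqrt3L)$.
3. $|\hat Y_{\mathscr F}(x;\phi)-h_L(x)|\le2dr/L$ for every $x$.

The right side of (3) is a function of $x$ plus a function of $K$. The features therefore cancel in (1), although they still govern the outcome. All proofs are in Appendix A.

### 3.1 Exactly Fair Randomized Classifier

Suppose we draw a random grid, accept its walls, and label each cell by $h$. The cost of reaching a wall then has the same distribution for everyone. However, only people in rejected cells pay it, so payments still depend on $x$. We cancel this dependence by occasionally drawing a narrow grid and reversing its labels.

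Let $k$ be the logistic density of scale $L$, and let $\theta=e^{-2r/L}$. For one coordinate with skew $\alpha$, define
$$k_+=k-(\alpha-\bar\alpha)Lk'-\alpha\bar\alpha L^2k''.$$
Draw a width $W$, an offset $U$ and a sign $\varepsilon\in\{\pm1\}$ as in Table 1.

*Table 1: Distribution of the grid parameters in one coordinate.*

| Case | Distribution of $W$ | Density of $U$ given $W$ | $\mathbb E[\varepsilon\mid W,U]$ |
|---|---|---|---|
| $W>r$ | density $\theta WL^{-2}e^{-(W-r)/L}$ | $k_+$ | $1$ |
| $W=r$ | mass $\theta r/L$ | $k$ | $-1$ |
| $0<W<r$ | density $4WL^{-2}e^{-2W/L}$ | $k$ | $-\frac14\alpha\bar\alpha\,e^{-2(r-W)/L}L^2k''(U)/k(U)$ |

**Algorithm 1: Drawing an exactly fair classifier**

1. Independently for each coordinate $i$, draw $(W_i,U_i,\varepsilon_i)$ from Table 1 with skew $\alpha_i$.
2. Draw $V_1,\dots,V_d,\xi$ independently and uniformly from $[0,1]$.
3. Announce these numbers. They define the open cells $\prod_i(m_i-\alpha_iW_i,\;m_i+\bar\alpha_iW_i)$, where $m_i\in W_i(V_i+\mathbb Z)$.

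**Algorithm 2: Inference on reported features $x'$**

1. If $x'$ lies in no cell, accept.
2. Otherwise, let $m$ index its cell and put $b=\mathbf 1[\xi<h(m-U)]$.
3. Output $b$ if $\prod_i\varepsilon_i=1$, and $1-b$ otherwise.

Inference takes $O(d)$ operations and one evaluation of $h$, which can be any model trained on unmanipulated data.

The walls need not be infinitely thin. Run the construction with reach $r+\delta$ and replace $S$ by the Minkowski sum $S+(-K')$, where $K'$ is the admissible box with all sides $\delta$. The hitting probability becomes $T(x+K+K')$, which still splits as in (3).

### 3.2 Optimality

**Theorem 3.2.**

(a) Suppose $h$ has sensitivity $\Gamma$, and take $L=\sqrt{2dr/\Gamma}$. Under every admissible cost, the classifier of Theorem 3.1 has error at most
$$\Pr\{h(X)\ne Y\}+\sqrt{8dr\Gamma}.$$

(b) For all $d,r,\alpha,\Gamma$, there are an admissible cost $\phi_0$ and a population labeled by a rule of sensitivity $\Gamma$ with the following properties. Some deterministic classifier has error $0$ under $\phi_0$. Every randomized classifier that has $M_c=0$ for all admissible costs has error at least
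$$\tfrac1{30}\min\{1,\sqrt{dr\Gamma}\}$$
under $\phi_0$.

The lower bound assumes only equal expectations, so equalizing whole distributions loses at most a further constant factor. When all $\alpha_i=\frac12$, its proof uses only weighted $\ell_\infty$ norms.

Besides the reach, the institution must know the skew. This is unavoidable.

**Proposition 3.3.** Suppose $\mathscr F$ has $M_c=0$ for all admissible costs of two skews with $\alpha_i\ne\alpha_i'$. Then its expected outcome under any of these costs does not depend on $x_i$.

## 4 Individual Fairness with Respect to Outcome

We now start from a rule that is already fair in outcome, such as one obtained from the linear program of [9], and implement it with equal costs. Let $\mathbb B$ be the closed Euclidean unit ball. A cost is *radial* if $\phi(v)=g(\|v\|_2)$, where $g$ is continuous and strictly increasing, $g(0)=0$ and $g(r)\ge1$. Costs based on a known Mahalanobis norm reduce to this case by a linear change of coordinates.

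**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for all $d$ and all $M,r>0$. For every $M$-Lipschitz $h:\mathbb R^d\to[0,1]$, there is a randomized classifier with
$$T(x+t\mathbb B)=H(x)+Q(t)\qquad(x\in\mathbb R^d,\ 0\le t\le r),\tag{4}$$
where $H$ is $M$-Lipschitz, $|H-h|\le CMr$, and $0\le Q(t)\le CMt$. Hence, for every radial cost, this classifier is exactly fair, has $M_p=M$, and has expected BRC at most $CMr$.

The construction encodes $h$ in the thickness of randomly placed slabs. Each slab has a curved face, which creates costs that depend on $x$. Two rarely used striped classifiers cancel that dependence.

The Lipschitz condition is also necessary, even if we only want to cap the expected cost.

**Theorem 4.2.** Fix a radial cost with $g(r)=1$, and let $\bar g=\frac1r\int_0^rg$. If a randomized classifier has expected BRC at most $\beta$ everywhere, then there is a $\beta/(r\bar g)$-Lipschitz $h:\mathbb R^d\to[0,1]$ with
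$$0\le\hat Y_{\mathscr F}-h\le\beta/\bar g.$$

Together, the two theorems show that equalizing costs is no harder than capping them. Any classifier whose largest expected BRC is $\beta$ can be replaced by an exactly fair one with expected BRC $O(\beta/\bar g)$, changing each acceptance probability by $O(\beta/\bar g)$. They also remove the factor $\sqrt d$ from Theorem 3.2.

**Corollary 4.3.** If $h$ has sensitivity $\Gamma$, one classifier is exactly fair for all radial costs and has error at most $\Pr\{h(X)\ne Y\}+2\sqrt{Cr\Gamma}$ under each. Conversely, for the single cost $\|v\|_2/r$, there is a population labeled by a rule of sensitivity $\Gamma$ on which error $0$ is attainable, but $M_c=0$ forces error at least $\frac1{20}\min\{1,\sqrt{r\Gamma}\}$.

## 5 Extension to Group Fairness

If all groups share a cost function, Theorem 3.1 makes the payment independent of features, label and group. The outcome is an affine function of $h_L$, so statistical parity, equal opportunity and equalized odds carry over exactly from $h_L$.

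The harder case is the one raised in [2, 3], where some people find the same change more expensive than others do. We allow every individual a private cost. A cost has *degree* $p$ if $\phi(tv)=t^p\phi(v)$ for all $t>0$. Norms have degree $1$, and quadratic costs have degree $2$.

**Theorem 5.1.** Let $h$ and $L$ be as in Theorem 3.1, let $p>0$ and $0<r_0\le dr$, and put
$$\kappa=3+\frac1p+\log\frac{2d^2r}{r_0}.$$
There are a randomized classifier $\mathscr F$ and a number $\beta\le dr/(pL)$ such that
$$c_{\mathscr F}(x;\phi)=\beta\qquad\text{and}\qquad|\hat Y_{\mathscr F}(x;\phi)-h_L(x)|\le\kappa dr/L$$
for every $x$ and every admissible $\phi$ of degree $p$ with $w(K_1)\ge r_0$. For each fixed admissible cost, $\mathscr F$ is still exactly fair and has $M_p=1/(2\sqrt3L)$.

The guarantee holds for each pair $(x,\phi)$, so a person's cost function may depend arbitrarily on their features, label and group. The gap in average payment between any two subpopulations is zero, although the classifier observes no group membership. If $h$ has sensitivity $\Gamma$, taking $L=\sqrt{\kappa dr/\Gamma}$ adds error at most $2\sqrt{\kappa dr\Gamma}$.

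## 6 Conclusion

We showed that a transparent classifier can base its decisions on a person's features while the amount that person pays is independent of them. The worst-case price in accuracy is of order $\min\{1,\sqrt{dr\Gamma}\}$ for all admissible costs at once, and $\min\{1,\sqrt{r\Gamma}\}$ for Euclidean costs. Expected payments can also be equalized across private cost functions, at the expense of a logarithmic factor.

## 7 Limitations

Equality holds over the draw of the classifier, as in [10], and not within each draw. It is obtained by exposing everyone to a small chance of paying. The realized classifiers are not monotone, which some applications will not accept. We measure the cost actually paid, whereas the burden in [2] also counts what rejected qualified individuals would have had to pay.

Our results exclude discrete features, hard boundaries on the feature space, and free moves of unbounded length. We have not optimized the constant in Theorem 4.1, and we do not know whether a dimension-free version holds for every norm. We report no experiments.

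## A Proofs

Throughout, $V$ and $V'$ are independent uniform variables on $[0,1]$. We repeatedly use the identity
$$\mathbb E\sum_{m\in a(V+\mathbb Z)}f(m)=\frac1a\int f(m)\,dm\qquad(a>0).\tag{5}$$

### A.1 Proof for Theorem 3.1

We first check that Table 1 defines a distribution. With $\tau=\tanh(z/2L)$,
$$Lk'(z)=-\tau k(z),\qquad L^2k''(z)=\tfrac12(3\tau^2-1)k(z).$$
Both have absolute value at most $k(z)$. Thus the conditional mean in the last row lies in $[-1,1]$, and
$$k_+\ge\big(2\min(\alpha,\bar\alpha)-\alpha\bar\alpha\big)k\ge0.$$
Also $\int k_+=1$. The three rows have masses $\theta(1+r/L)$, $\theta r/L$ and $1-\theta(1+2r/L)$, which sum to $1$.

**Lemma A.1.** Consider one coordinate, $x\in\mathbb R$ and $0\le w\le r$. Let $\mathcal E$ be the event that $[x-\alpha w,x+\bar\alpha w]$ lies in one open interval of the grid, and let $m$ index that interval. For every bounded measurable $f$,
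$$\Pr(\mathcal E)=e^{-2w/L},\qquad\mathbb E[\varepsilon\mathbf 1_{\mathcal E}f(m-U)]=\theta\int f(x-z)k(z)\,dz.$$

*Proof.* Put $s=r-w$. Containment in the interval indexed by $m$ means that
$$x-\bar\alpha(W-w)<m<x+\alpha(W-w).$$
By (5), $\Pr(\mathcal E)=\mathbb E(1-w/W)_+$. The three rows contribute $\theta(1+s/L)$, $\theta s/L$ and $e^{-2w/L}-\theta(1+2s/L)$. Their sum is $e^{-2w/L}$.

By (5) and the substitution $z=x-m+U$, the second expectation equals $\int f(x-z)J(z)\,dz$, where
$$J(z)=\mathbb E\Big[\frac\varepsilon W\,\mathbf 1\{z-\bar\alpha(W-w)<U<z+\alpha(W-w)\}\Big].$$
Fix $z$. For a function $\psi$, write $[\psi]_y=\psi(z+\alpha y)-\psi(z-\bar\alpha y)$. Define
$$A(y)=\bar\alpha k(z+\alpha y)+\alpha k(z-\bar\alpha y),\qquad B(y)=\int_{z-\bar\alpha y}^{z+\alpha y}k.$$
Then $A(0)=k(z)$, $A'=\alpha\bar\alpha[k']_y$, and $B'-A=(\alpha-\bar\alpha)[k]_y$. With $y=W-w$, the three rows contribute the following to $J(z)/\theta$:
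$$\begin{aligned}
W>r:&\quad\int_s^\infty e^{-(y-s)/L}\Big(\frac B{L^2}-\frac{B'-A}L-A'\Big)dy=A(s)+\frac{B(s)}L,\\
W=r:&\quad-\frac{B(s)}L,\\
W<r:&\quad-\int_0^sA'(y)\,dy=k(z)-A(s).
\end{aligned}$$
The first integrand is the derivative of $-e^{-(y-s)/L}(A+B/L)$. Adding the three lines gives $J(z)=\theta k(z)$. ∎

The rejected set is a union of disjoint open cells, so $S$ is closed. Since $x+K$ is connected, it misses $S$ exactly when it lies in a single rejected cell. It lies in a cell exactly when each of its projections lies in the corresponding interval. Averaging over $\xi$, the cell indexed by $m$ is rejected with probability
$$\tfrac12+\tfrac12\Big(\prod_i\varepsilon_i\Big)\big(1-2h(m-U)\big).$$
The coordinates are independent, so both the probabilities and the signed measures in Lemma A.1 multiply. Since $k$ is symmetric,
$$1-T(x+K)=\tfrac12e^{-2w(K)/L}+\tfrac12\theta^d\big(1-2h_L(x)\big).$$
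As $\theta^d=e^{-\eta}$, this is (3).

By (1),
$$\Pr\{c_S(x;\phi)>s\}=\tfrac12\big(e^{-2w(K_s)/L}-e^{-2w(K_1)/L}\big),$$
which proves claim 1.

For a unit vector $v$, differentiating the logistic density gives
$$\partial_vh_L(x)=\frac1L\,\mathbb E\Big[\big(h(x+LZ)-\tfrac12\big)\sum_iv_i\tanh(Z_i/2)\Big].$$
The variables $\tanh(Z_i/2)$ are independent and uniform on $(-1,1)$. Cauchy–Schwarz shows that $h_L$ is $1/(2\sqrt3L)$-Lipschitz, which proves claim 2.

Finally, $w(K_1)\le dr$ and (3) give $|\hat Y_{\mathscr F}-h_L|\le1-e^{-\eta}\le\eta$. This is claim 3. ∎

### A.2 Proof for Theorem 3.2 and Proposition 3.3

Since $h$ is binary, $\mathbb E|h_L(X)-h(X)|\le\Gamma L$. By the triangle inequality, the error of any classifier is at most
$$\Pr\{h(X)\ne Y\}+\Gamma L+\sup|\hat Y_{\mathscr F}-h_L|.\tag{6}$$
Part (a) follows from claim 3 of Theorem 3.1.

**A hard population.** Put $\ell=3/\Gamma$. Let $x^i(t)$ have $i$-th coordinate $t$ and all other coordinates $-d\ell$. Take $X=x^i(t)$, with $i$ uniform on $\{1,\dots,d\}$ and $t$ uniform on $[-\ell,\ell]$. Let $Y=h(X)$, where $h(x)=\mathbf 1[\max_jx_j\ge0]$.

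Noise changes the label only if $L|Z_i|\ge|t|$, or if $LZ_j\ge d\ell$ for some $j\ne i$. Since $\mathbb E|Z_i|=2\log2$, this has probability at most $3(\log2)L/\ell\le\Gamma L$. So $h$ has sensitivity $\Gamma$.

**Lemma A.2.** Let $q\ge0$ and $\rho>0$. Suppose $\hat Y\ge q$ everywhere and
$$\frac1d\sum_i\big[\hat Y(x^i(t))-\hat Y(x^i(-t))\big]\le\frac12+\frac{4qt}\rho\qquad(0<t\le\ell).$$
Then the error on this population is at least $\frac1{20}\min\{1,\sqrt{\rho\Gamma}\}$.

*Proof.* False positives give error at least $q/2$. Let $a(t)\le1$ be the left side of the hypothesis. The error equals
$$\frac1{2\ell}\int_0^\ell(1-a(t))\,dt\ \ge\ \frac1{4\ell}\int_0^\ell\Big(1-\frac{8qt}\rho\Big)_+dt\ \ge\ \frac18\min\Big\{1,\frac{\rho\Gamma}{24q}\Big\}.$$
Either the error is at least $1/8$, or multiplying the two bounds shows that its square is at least $\rho\Gamma/384$. ∎

**Equal expectations force a splitting.** For $w\in[0,r]^d$, let $K(w)=\prod_i[-\alpha_iw_i,\bar\alpha_iw_i]$. Let $\phi_w$ be the admissible cost with sublevel sets $sK(w)$. Fix $x,x'$ and put
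$$\Delta(s)=T(x+sK(w))-T(x'+sK(w)).$$
By (2), the condition $M_c=0$ for $\phi_{sw}$ says that $\Delta(s)=s^{-1}\int_0^s\Delta$ for $0<s\le1$. Thus $\Delta$ is continuous on $(0,1]$, and the right side has derivative zero. So $\Delta$ is constant there. Because $S$ is closed, $\Delta(s)\to\Delta(0)$ as $s\downarrow0$. It follows that
$$T(x+K(w))=H(x)+Q(w),\qquad H(x)=\Pr\{x\in S\},\quad Q\ge0.\tag{7}$$

**The coordinates share one budget.** Reflecting coordinates if necessary, assume that every $\bar\alpha_i\ge\frac12$. Take $\phi_0=\phi_{(r,\dots,r)}$ and $q=Q(r,\dots,r)$. Under $\phi_0$ we have $\hat Y=H+q\ge q$.

Starting from $(r/2,\dots,r/2)$, increase the widths to $r$ one at a time. Let $q_i$ be the increase of $Q$ at stage $i$, so that $\sum_iq_i\le q$. Split stage $i$ into $n$ steps of size $s=r/(2n)$. Some step, from $w$ to $w+se_i$, increases $Q$ by at most $q_i/n$.

For $0\le v\le s/2$ we have $K(w)+ve_i\subseteq K(w+se_i)$. By (7) and the monotonicity of $T$,
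$$H(x+ve_i)-H(x)\le q_i/n\qquad\text{for all }x.$$
Chaining this inequality and letting $n\to\infty$ gives $H(x+ve_i)-H(x)\le4q_iv/r$ for all $v\ge0$.

The average in Lemma A.2 is therefore at most $8qt/(dr)$. The lemma applies with $\rho=dr/2$ and gives the stated bound. The deterministic classifier $\{x:x_j\ge\bar\alpha_jr\text{ for some }j\}$ has error $0$ under $\phi_0$. This proves (b).

**Two skews.** Apply (7) with each skew to the segment $x+[0,t]e_i$, where $t\le r$. It shows that $H(x+\alpha_ite_i)-H(x+\alpha_i'te_i)$ does not depend on $x$. Since $H$ is bounded, this constant is zero. As $t\in[0,r]$ is arbitrary, $H$ does not depend on $x_i$.

Now let $\phi$ be any of the costs in Proposition 3.3. The expected outcome $T(x+K_1)$ is governed by the set $K_1$ alone. Consider the cost that equals $\|v\|_2/R$ on the union of the segments from $0$ to points of $K_1$. This cost need not be admissible, so we argue instead with the cost $\phi'$ that equals $0$ at the origin, $1$ on $K_1\setminus\{0\}$, and $\infty$ elsewhere. Its sublevel sets are $\{0\}$ and $K_1$, so it is admissible. By (2), its expected BRC is $T(x+K_1)-H(x)$. This is constant in $x$ by hypothesis, so $T(x+K_1)$ does not depend on $x_i$. ∎

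### A.3 Proof for Theorem 4.1

Rescale so that $r=1$. If $M>1/8$, rejecting everyone works for any $C\ge8$. Otherwise, put $\Lambda=1/(2M)\ge4$. Below, $0\le t\le1$ is the radius of the ball.

**Step 1: Smooth level sets.** We use the following theorem [16, 19]. If $\psi_0$ is bounded and Lipschitz on a Hilbert space and $\lambda>0$, then
$$\psi(x)=\sup_z\inf_y\Big[\psi_0(y)+\frac{\|z-y\|^2}{4\lambda}-\frac{\|x-z\|^2}{2\lambda}\Big]$$
has a $(1/\lambda)$-Lipschitz gradient.

Take $\psi_0=\max\{4,\Lambda(1-h)\}$ and $\lambda=24$. The formula shows directly that $\psi$ is $\frac12$-Lipschitz, that $4\le\psi\le\Lambda$, and that $|\psi-\psi_0|\le6$.

Put $u(x)=x_1+\psi(x)$, so that $\frac12\le\|\nabla u\|\le\frac32$. Let $z_s(x)$ be the distance from $x$ to $\{u=s\}$, taken with the sign of $u(x)-s$. It is $1$-Lipschitz in $x$, and
$$|z_s(x)|\ge\tfrac23|u(x)-s|.\tag{8}$$
We claim that
$$|z_s(x)|\le10\quad\Longrightarrow\quad z_s(x+t\mathbb B)=[z_s(x)-t,\;z_s(x)+t].\tag{9}$$
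Let $y$ be a nearest point to $x$ on $\{u=s\}$, and let $n=\nabla u(y)/\|\nabla u(y)\|$. We have
$$|u(y+v)-s-\nabla u(y)\cdot v|\le\|v\|^2/48.$$
So the open balls of radius $12$ centered at $y+12n$ and $y-12n$ lie in $\{u>s\}$ and $\{u<s\}$ respectively. Hence $z_s(y+\tau n)=\tau$ for $|\tau|\le12$. The point $x$ lies on this normal line, and (9) follows from the Lipschitz bound on $z_s$.

**Step 2: The slab classifier.** Fix a random variable $\zeta\in[0,1]$ with a smooth distribution function $\Pi$. Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$D(z,a)=\chi(a)\big(\Pi(z)-\Pi(z-a)\big)\quad(a\ge0),\qquad I(x,t)=\int_{\mathbb R}D(z_s(x),t)\,ds.$$
The function $D$ is smooth and vanishes outside $[0,3]\times[0,2]$.

The first classifier rejects the open sets
$$\{x:x_1<s,\ z_s(x)>\zeta\},\qquad s\in\Lambda(V+\mathbb Z).$$
They are disjoint, because $\psi\le\Lambda$ places each within $\{s-\Lambda<x_1<s\}$.

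For $\tau\ge0$, the inequality $z_s(x)>\tau$ is equivalent to $u>s$ on all of $x+\tau\mathbb B$. Thus $x+t\mathbb B$ lies in the set indexed by $s$ exactly when $x_1+t<s$ and $z_s(x)>\zeta+t$. By (5), its miss probability is
$$G_1(x,t)=\frac1\Lambda\int_{x_1+t}^\infty\Pi(z_s(x)-t)\,ds.$$
For $s\le x_1+1$, (8) and $\psi\ge4$ give $z_s(x)\ge2$. For these $s$ we have $\Pi(z_s(x)-t)=1$ and $D(z_s(x),t)=0$. Therefore
$$G_1(x,t)=\frac{\tilde\psi(x)-t-I(x,t)}\Lambda,\tag{10}$$
where
$$\tilde\psi(x)=\int_{x_1}^\infty\Pi(z_s(x))\,ds=\mathbb E\min_{\|v\|\le\zeta}\big[v_1+\psi(x+v)\big].$$
The last expression shows that $\tilde\psi$ is $\frac12$-Lipschitz and within $\frac32$ of $\psi$. Hence $|\tilde\psi-\Lambda(1-h)|\le12$. It remains to cancel $I$.

**Step 3: Two identities.** Let $\varrho=\frac12(\partial_a^2-\partial_z^2)D$. Since $D$ vanishes for $a\ge2$, Duhamel's formula for the wave equation gives
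$$D(z,t)=\iint\varrho(m,a)\,\mathbf 1\{|z-m|+t<a\}\,dm\,da.\tag{11}$$
Fix an absolute constant $\gamma>0$ with $9\gamma\sup|\varrho|\le\frac12$.

Let $A$ have density $\frac29a(3-a)$ on $(0,3)$, and put $\Theta(t)=\mathbb E(1-t/A)_+=(1-t/3)^3$. The weight $(a-t)(3-a)$ on $[t,3]$ is symmetric about $(3+t)/2$. Hence, for every real $v$,
$$\mathbb E\Big[(1-t/A)_+\big(\mathbf 1\{2A-3-t>v\}+\mathbf 1\{2A-3-t>-v\}\big)\Big]=\Theta(t).\tag{12}$$

**Step 4: Two striped classifiers.** For each $m\in2A(V+\mathbb Z)$, independently select the interval $(m-A,m+A)$ with probability
$$\frac12+\frac{9\gamma\varrho(m,A)}{3-A}.$$
This number lies in $[0,1]$, because $\varrho(m,A)=0$ for $A\ge2$. Let $O$ be the union of the selected intervals, intersected with $(-3-2A,\,3+2A)$.

The pairs $(m,A)$ have intensity $\frac19(3-a)\,dm\,da$. Intervals with $\varrho(m,A)\ne0$ are unaffected by the intersection, since they have $|m|\le3$. So (11) gives
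$$\Pr\{[z-t,z+t]\subseteq O\}=\tfrac12\mathbb E\big[(1-t/A)_+\mathbf 1\{|z|+t<3+2A\}\big]+\gamma D(z,t).\tag{13}$$

Let $\mathcal S=40(V'+\mathbb Z)$. By (8), each $x$ has at most one $s\in\mathcal S$ with $|z_s(x)|\le10$. Define two classifiers:

- The second classifier rejects $x$ if $z_s(x)\in O$ for some $s\in\mathcal S$.
- The third classifier rejects $x$ if $x_1\notin2A(V+\mathbb Z)$ and $|z_s(x)|>9-2A$ for every $s\in\mathcal S$.

Both rejected sets are open. Let $G_2$ and $G_3$ be their miss probabilities for $x+t\mathbb B$.

Condition on $\mathcal S$. Suppose first that $z=z_s(x)\in[-10,10]$ for some $s\in\mathcal S$. Every other level in $\mathcal S$ is at distance more than $9$ from the whole ball, so it plays no role. By (9), the second classifier has conditional miss probability (13), and the third has
$$\mathbb E\big[(1-t/A)_+\mathbf 1\{|z|-t>9-2A\}\big].$$
By (12) with $v=|z|-6$, twice the former plus the latter equals $\Theta(t)+2\gamma D(z,t)$.

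If there is no such $s$, the two conditional probabilities are $0$ and $\Theta(t)$. In both cases the combination equals $\Theta(t)+2\gamma\sum_{s\in\mathcal S}D(z_s(x),t)$. Averaging over $\mathcal S$ by (5),
$$2G_2(x,t)+G_3(x,t)=\Theta(t)+\frac\gamma{20}I(x,t).\tag{14}$$

**Step 5: Mixing.** Put $\omega=20/(\gamma\Lambda)=40M/\gamma$. Use the three classifiers with probabilities proportional to $1$, $2\omega$ and $\omega$. By (10) and (14), the terms in $I$ cancel:
$$1-T(x+t\mathbb B)=\frac{\tilde\psi(x)/\Lambda-t/\Lambda+\omega\Theta(t)}{1+3\omega}.$$
This is (4), with
$$H(x)=1-\frac{\tilde\psi(x)/\Lambda+\omega}{1+3\omega},\qquad Q(t)=\frac{t/\Lambda+\omega(1-\Theta(t))}{1+3\omega}.$$
The function $H$ is Lipschitz with constant $1/(2\Lambda)=M$. Moreover, $|H-h|\le12/\Lambda+2\omega$ and $0\le Q(t)\le(1/\Lambda+\omega)t$. Both $1/\Lambda$ and $\omega$ are absolute multiples of $M$. The statements about radial costs follow from (1), since $K_s=g^{-1}(s)\mathbb B$. ∎

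### A.4 Proof for Theorem 4.2 and Corollary 4.3

Let $\delta(x)=\operatorname{dist}(x,S)$, so that $c_S(x;\phi)=g(\delta(x))\mathbf 1\{\delta(x)\le r\}$. Define
$$\Phi(t)=\frac1{r\bar g}\int_0^{\min(t,r)}g,\qquad h(x)=1-\mathbb E\,\Phi(\delta(x)).$$
Unless $S$ is empty, $\delta$ is $1$-Lipschitz. Thus, in all cases,
$$|\Phi(\delta(x))-\Phi(\delta(x'))|\le\frac1{r\bar g}\int_{[x,x']}c_S,$$
where the integral is with respect to length. Taking expectations gives the Lipschitz bound on $h$.

For $t\le r$ we have $\Phi(t)\le g(t)/\bar g$. Therefore
$$\hat Y_{\mathscr F}-h=\mathbb E[\Phi(\delta)\mathbf 1\{\delta\le r\}]\in[0,\beta/\bar g].$$
This proves Theorem 4.2.

For the upper bound in Corollary 4.3, apply Theorem 4.1 to $h_L$ with $M=1/(2\sqrt3L)$. Then $|\hat Y_{\mathscr F}-h_L|\le Cr/L$. Now use (6) with $L=\sqrt{Cr/\Gamma}$.

For the lower bound, use the population of Section A.2. The classifier $\{x:\max_jx_j\ge r\}$ has error $0$ on it. Suppose a classifier has constant expected BRC $\beta$. Only accepted individuals pay, and they pay at most $1$, so $\hat Y\ge\beta$. If $\beta\ge\frac14$, the error is at least $\frac18$. Otherwise, Theorem 4.2 with $\bar g=\frac12$ gives
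$$\hat Y(x^i(t))-\hat Y(x^i(-t))\le\tfrac12+4\beta t/r.$$
Apply Lemma A.2 with $q=\beta$ and $\rho=r$. ∎

### A.5 Proof for Theorem 5.1

Put $R=dr$ and $n=2d-1$. We mix the classifier of Theorem 3.1 with classifiers that ignore $h$ and accept only the walls of a random grid. Their miss probability for $x+K$ depends only on $y=w(K)\in[0,R]$.

**Available miss probabilities.** Choose a coordinate $i$ uniformly and accept $\{x:x_i\in r(V+\mathbb Z)\}$. The miss probability is $1-y/R$. A union of $j$ independent copies gives $(1-y/R)^j$.

For $a>0$, let $(E_1,E_1',\dots,E_d,E_d')$ be uniform among nonnegative vectors with sum $a$. Accept the walls of a uniformly shifted grid with widths $W_i=E_i+E_i'$. Given these widths, the $E_i$ are independent and uniform on $[0,W_i]$. The miss probability is therefore
$$\mathbb E\prod_i(1-w_i/W_i)_+=\Pr\{E_i>w_i\text{ for all }i\}=(1-y/a)_+^n.$$

**The target.** For a cost of degree $p$ with $w(K_1)=y$, we have $w(K_s)=s^{1/p}y$. By (2), a term $\Psi(w(K))$ in the miss probability contributes
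$$\mathcal B\Psi(y)=\int_0^1\Psi(s^{1/p}y)\,ds-\Psi(y)$$
to the expected BRC. Terms that do not depend on $K$ contribute $0$, and $\log(R/y)$ contributes $1/p$ for every $y$. So we would like to add to the miss probability in (3) the function
$$\Psi_0(y)=\frac\eta2\log\frac Ry-\frac12\big(e^{-\eta y/R}-e^{-\eta}\big)=\sum_{j\ge1}b_j(1-y/R)^j,$$
where
$$b_j=\frac\eta{2j}\Big(1-e^{-\eta}\frac{\eta^{j-1}}{(j-1)!}\Big)\in\Big[0,\frac\eta{2j}\Big].$$
Since $\Psi_0$ is unbounded near $0$, it must first be truncated.

**Truncation.** Because $n+1$ is even, Taylor's formula at $R$ gives, as in [17],
$$\Psi_0(y)=\sum_{j=1}^nb_j(1-y/R)^j+\int_0^R(1-y/a)_+^n\,\mu(da),\qquad\mu(da)=\frac{a^n}{n!}\Psi_0^{(n+1)}(a)\,da.$$
The power series shows that $\mu\ge0$. The closed form shows that $\mu(da)\le\frac\eta2\frac{da}a$.

Obtain $\Psi$ from this formula by replacing the part of $\mu$ on $(0,r_0)$ with an atom at $r_0$ of mass
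$$\int_0^{r_0}(a/r_0)^p\,\mu(da)\le\frac\eta{2p}.$$
For $a\le y$, applying $\mathcal B$ to $(1-\cdot/a)_+^n$ at $y$ gives $(a/y)^p\int_0^1(1-s^{1/p})^n\,ds$. The replacement preserves $\int a^p\,\mu(da)$, so
$$\mathcal B\Psi(y)=\mathcal B\Psi_0(y)\qquad(r_0\le y\le R).\tag{15}$$
The function $\Psi$ is a nonnegative combination of available miss probabilities. Its total weight $N$ satisfies
$$N\le\frac\eta2\Big(1+\log(2d)+\log\frac R{r_0}+\frac1p\Big)=\frac\eta2(\kappa-2).$$

**Mixing.** With probability $1/(1+N)$, use the classifier of Theorem 3.1. Otherwise, use the mixture of grids with miss probability $\Psi/N$. By (3) and (15), for every $x$ and every cost in the statement,
$$c_{\mathscr F}(x;\phi)=\frac{\eta}{2p(1+N)}=:\beta\le\frac{dr}{pL}.$$
Moreover, $|\hat Y_{\mathscr F}-h_L|\le\eta+N\le\kappa dr/L$. Finally, $T(x+K)$ equals $e^{-\eta}h_L(x)/(1+N)$ plus a function of $K$. Exact fairness and the bound on $M_p$ follow as in Theorem 3.1. ∎
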